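# How many nearest neighbors is the BLOP matching estimator worth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BLOP matching estimator imputes each missing outcome by a convex combination of at most $k+1$ observed outcomes, with $k$ the number of continuous covariates. We determine its asymptotic variance around the conditional bias. We assume random sampling, unconfoundedness, strict overlap, bounded conditional fourth moments, and a covariate density bounded above and away from zero on a convex polytope or on a smooth convex body of positive curvature. The variance exceeds the semiparametric bound by two terms, with coefficients $2/(k+2)$ and $v_k$. Here $v_k$ is the variance of the normalized volume of the star of a typical Poisson–Delaunay vertex. We give an exact formula for $v_k$ in every dimension, and prove that $v_k\sim\sqrt{k/(24\pi)}\,(4/(3\sqrt3))^k$. It follows that, with noisy outcomes and $k$ large enough given the overlap constant, BLOP has a smaller asymptotic variance than matching on $M$ nearest neighbors exactly when $M\le (k+1)/2$.

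**Keywords:** Matching estimator, semiparametric efficiency, Delaunay triangulation, geometric probability.

**JEL Classification:** C13, C14, C21.

## 1 Introduction

The precision of nearest neighbor (NN) matching is well understood. With a fixed number $M$ of matches, the estimator of the average treatment effect (ATE) does not reach the efficiency bound of Hahn (1998). Abadie & Imbens (2006) computed the loss for one covariate, and Chen & Han (2024) for any number $k$ of covariates. Lin, Ding & Han (2023) showed that it disappears when $M$ diverges at a suitable rate.

The BLOP estimator of Díaz, Rau & Rivera (2015) has no $M$ to choose. An optimization problem selects up to $k+1$ matches, which need not be the nearest ones, and gives them unequal weights. Cominetti, Díaz & Rivera (2014) study its bias, and state a normal limit standardized by a random conditional variance whose limit they leave undetermined. This paper asks how much precision these endogenous matches provide, measured in nearest neighbors.

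We have three results. The statistical ones assume random sampling, unconfoundedness, strict overlap and bounded conditional fourth moments. They also require a covariate density bounded above and away from zero on a convex polytope, or on a convex body with $C^2$ boundary of positive curvature. The density and the propensity score $e$ need not be continuous.

First, the BLOP estimator of the ATE, net of its conditional bias, is asymptotically normal with variance

$$V^{\mathrm{eff}}+\frac{2}{k+2}\,\mathbb E\big[(1-e)\sigma_1^2+e\sigma_0^2\big]+v_k\,\mathbb E\Big[\frac{(1-e)^2}{e}\sigma_1^2+\frac{e^2}{1-e}\sigma_0^2\Big]$$

(Theorem 4.1). Here $V^{\mathrm{eff}}$ is the efficiency bound, $\sigma_w^2$ are the conditional variances of the outcome, and $v_k$ depends only on the dimension.

Second, we determine $v_k$, which is the main mathematical contribution. Theorem 3.1 expresses it through $k$ explicit double integrals, and Theorem 3.2 shows that

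$$v_k\sim\sqrt{\frac{k}{24\pi}}\left(\frac{4}{3\sqrt3}\right)^k,\qquad k\to\infty.$$

Third, when outcomes are noisy and $k$ is large enough given the overlap constant, BLOP is more precise than NN matching for every $M\le(k+1)/2$, and less precise for every larger $M$ (Corollary 4.2). Its $k+1$ matches are thus worth half as many nearest neighbors. These comparisons concern variances only, and the sample size tends to infinity with $k$ fixed. Corollary 4.1 gives a condition under which the bias can be removed.

Several ingredients are known. The weights are barycentric coordinates in a Delaunay triangulation; see Rajan (1994) and, for treatment effects, Abadie & L'Hour (2021) and Abadie & Shang (2026). Opocher (2026) proves a minimax bias property of these weights. The constant $2/(k+2)$ appears in the prediction risk bound of Belkin, Hsu & Mitra (2018), where it describes a single imputation. The constant $v_k$ instead measures the dependence among different imputations.

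For $M=1$, the counterpart of $v_k$ is the variance of the volume of a Voronoi cell. It was studied by Gilbert (1962) and Devroye, Györfi, Lugosi & Walk (2017), and Alishahi & Sharifitabar (2008) showed that it has order $k^{-1/2}(4/(3\sqrt3))^k$. That computation only needs the probability that two balls are empty. Ours must also integrate over the vertices of two simplices, which may share any number of them. The volume of a Delaunay star also underlies the density estimator of Schaap & van de Weygaert (2000), but we know of no earlier formula for its variance when $k\ge2$.

## 2 Preliminaries

### 2.1 Notation and standing assumptions

We observe a treatment $W\in\{0,1\}$, covariates $X\in\mathbb X\subset\mathbb R^k$ and an outcome $Y=Y(W)$. Let $e(x)=\mathbb P(W=1\mid X=x)$, and let $\mu_w(x)$ and $\sigma_w^2(x)$ be the mean and variance of $Y$ given $X=x$ and $W=w$. The ATE is $\tau=\mathbb E(Y(1)-Y(0))$.

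**Assumption 1. *Support:*** *$\mathbb X$ is compact and convex with nonempty interior. It is either a polytope, or has a $C^2$ boundary with positive Gauss curvature. The density $f$ of $X$ is bounded above and away from zero on $\mathbb X$.*

**Assumption 2. *Unconfoundedness and overlap:*** *$W$ is independent of $(Y(0),Y(1))$ given $X$, and $\kappa\le e(X)\le1-\kappa$ for some $\kappa>0$.*

**Assumption 3. *Sampling and moments:*** *The triples $(W_i,X_i,Y_i)$, $i=1,\dots,N$, are independent copies of $(W,X,Y)$, and $\mathbb E(Y^4\mid X,W)$ is bounded.*

We write $|\cdot|$ for the volume of a set, $\|\cdot\|$ for the Euclidean norm, and $\omega_k$ for the volume of the unit ball. The group sizes are $N_0$ and $N_1$. The event $\mathcal E_N=\{\min(N_0,N_1)\ge\kappa N/2\}$ has probability tending to one. Positive constants $C$ and $a$ may change from line to line. They are absolute in §3.2 unless stated otherwise, and they never depend on $N$.

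### 2.2 The estimator and the origin of the two constants

The *donors* of unit $i$ are the units of the opposite group. Among the convex weights $\lambda$ on them that minimize $\|X_i-\sum_j\lambda_jX_j\|$, let $\lambda^i$ minimize $\sum_j\lambda_j\|X_i-X_j\|^2$. This is the version of BLOP in Cominetti et al. (2014). Let $K(j)=\sum_i\lambda^i_j$ be the total weight received by unit $j$. The estimator is

$$\widehat\tau^b=\frac1N\sum_i(2W_i-1)(1+K(i))Y_i .$$

As in Abadie & Imbens (2006), with $\epsilon_i=Y_i-\mu_{W_i}(X_i)$,

$$\widehat\tau^b-\tau-B^b=\frac1N\sum_i\big(\mu_1(X_i)-\mu_0(X_i)-\tau\big)+\frac1N\sum_i(2W_i-1)(1+K(i))\epsilon_i, \tag{1}$$

where the conditional bias is

$$B^b=\frac1N\sum_i(2W_i-1)\sum_j\lambda^i_j\big(\mu_{1-W_i}(X_i)-\mu_{1-W_i}(X_j)\big).$$

A simplex spanned by $k+1$ donors is *Delaunay* if its open circumscribed ball contains no donor. Almost surely these simplices triangulate the convex hull of the donors. Suppose that $X_i$ lies in one with circumcenter $c$ and circumradius $R$. Any convex weights that reproduce $X_i$ satisfy

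$$\sum_j\lambda_j\|X_j-X_i\|^2=\sum_j\lambda_j\|X_j-c\|^2-\|X_i-c\|^2\ge R^2-\|X_i-c\|^2,$$

with equality only for weights carried by the sphere. Hence $\lambda^i$ consists of the barycentric coordinates of $X_i$ in that simplex. If $X_i$ is outside the hull, $\lambda^i$ is carried by the supporting hyperplane at the projection of $X_i$ that is orthogonal to the direction of projection.

Near a unit, the other members of its group resemble a Poisson process. So let $\eta$ be a Poisson process of unit intensity in $\mathbb R^k$, and let $\varphi(z)$ be the barycentric weight that $z$ gives to the origin in the Delaunay triangulation of $\eta\cup\{0\}$. The *star* is the union of the simplices with vertex $0$. Define

$$S=\int\varphi=\frac{|\mathrm{star}|}{k+1},\qquad v_k=\mathbb V(S).$$

A squared barycentric coordinate has average $2/((k+1)(k+2))$ over a simplex, so

$$\int\varphi^2=\frac{2}{k+2}\,S. \tag{2}$$

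For $k=1$, $S$ is the average of two independent standard exponential variables, so $\mathbb ES=1$ and $v_1=1/2$.

## 3 Geometric probability of Delaunay stars

### 3.1 The variance of the volume of a star

Let $k\ge2$. Take $j+1$ independent uniform points on the unit sphere of $\mathbb R^d$, with $1\le j\le d$. Let $G$ be the square of $j!$ times the $j$-volume of their simplex, and let $\xi$ be its squared circumradius. We use two results of Miles (1971); see also Grote, Kabluchko & Thäle (2019). First, with $b=(j(d-2)+d)/2$ and $s>0$,

$$\gamma(d,j,s):=\mathbb EG^s=\left(\frac{\Gamma(d/2)}{\Gamma(d/2+s)}\right)^{j+1}\frac{\Gamma(b+(j+1)s)}{\Gamma(b+js)}\prod_{i=0}^{j-1}\frac{\Gamma(\frac{d-i}2+s)}{\Gamma(\frac{d-i}2)} .$$

Second, for $j<d$, $\xi$ has the law $\mathrm{Beta}(j(d-1)/2,(d-j)/2)$ and is independent of $G/\xi^j$. For $j=d$, $\xi=1$ whenever $G>0$.

We need the case $d=k-1$, weighted by $G^2$. These facts give $\mathbb E[G^2F(\xi)]=g_j\,\mathbb EF(\xi_j)$ for bounded measurable $F$, where

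$$g_j=\frac{n_j(n_j+2)}{k^2-1}\prod_{i=0}^{j-1}\frac{(k-i)^2-1}{k^2-1},\qquad \xi_j\sim\mathrm{Beta}\Big(\frac{j(k+2)}2,\frac{k-1-j}2\Big), \tag{3}$$

and $n_j=j(k+1)+k-1$. The extreme cases are read as $\xi_0=0$ and $\xi_{k-1}=1$, with $G=1$ when $j=0$.

For $t\in\mathbb R$ and $\xi\in[0,1]$, define

$$I(t)=\int_{-\sqrt{1+t^2}}^{t}(1+t^2-s^2)^{(k-1)/2}\,ds,\qquad p(t)=\frac{kI(t)-t}{1+t^2},$$

$$h(t,\xi)=1-(1-\xi)\frac{1+t\,p(t)}{(k+1)I(t)^2}-\xi\,\frac{p(t)}{(k+1)I(t)} .$$

**Theorem 3.1.** *For $k\ge2$, $\mathbb ES=1$ and $v_k=P_0+\dots+P_k-1$, where*

$$P_k=\frac{k^k\,\gamma(k,k,3/2)}{\omega_k\,k!\,(k+1)!}$$

*and, for $0\le j\le k-1$,*

$$P_j=\frac{\omega_k}{\omega_{k-1}}\frac{(k-1)^{j+1}(2k-j+1)!\,g_j}{j!\,(k!)^2}\iint_{t+t'>0}\frac{(t+t')^{k-1-j}\,(I(t)I(t'))^{k-j}}{(I(t)+I(t'))^{2k-j+2}}\;\mathbb E\big[h(t,\xi_j)h(t',\xi_j)\big]\,dt\,dt'.$$

Since $h$ is affine in $\xi$, the inner expectation only involves the first two moments of a beta variable.

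*Proof.* Let $\mathbb B_c$ be the open ball with center $c$ and radius $\|c\|$. It is the set where $q_c(x)=\|x\|^2/2-\langle c,x\rangle$ is negative. Let $m_c$ be surface measure on its boundary, divided by $\|c\|$. We have

$$S=\frac1{(k+1)!}\sum_{\{x_1,\dots,x_k\}\subset\eta}|\det(x_1,\dots,x_k)|\;\mathbb 1\{\eta\cap\mathbb B_c=\emptyset\},$$

where $c$ solves $q_c(x_1)=\dots=q_c(x_k)=0$. Let $P_j$ denote the contribution to $\mathbb ES^2$ of the ordered pairs of subsets with exactly $j$ common points. We show that it has the stated value.

*Step 1: a determinant identity.* Let $m$ be a finite measure such that $A=\int xx^\top m(dx)$ is finite and invertible. For a $k\times j$ matrix $Y$,

$$\frac1{(k-j)!}\int\det(Y,x_1,\dots,x_{k-j})^2\,m^{k-j}(dx)=\det A\;\det(Y^\top A^{-1}Y). \tag{4}$$

Indeed, a linear change of variables reduces the claim to $A=\mathrm{Id}$. The integrand is then $\det(Y^\top Y)$ times the squared determinant of the projections of the $x_i$ on the orthogonal complement of the columns of $Y$. Expanding over permutations shows that this squared determinant integrates to $(k-j)!$.

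*Step 2: one simplex.* Differentiating the equations $q_c(x_i)=0$ and applying the coarea formula gives

$$dx_1\cdots dx_k=|\det(x)|\,m_c^k(dx)\,dc.$$

Put $V=|\mathbb B_c|$ and $u=c/\|c\|$. Then $\int xx^\top m_c(dx)=V(\mathrm{Id}+kuu^\top)$, which has determinant $(k+1)V^k$. The multivariate Mecke formula (Last & Penrose 2017) and (4) yield

$$\mathbb ES=\int_0^\infty\frac{V^ke^{-V}}{k!}\,dV=1. \tag{5}$$

The mass of $m_c$ is $kV/\|c\|^2$. The same change of variables therefore gives

$$P_k=\frac{k^k\gamma(k,k,3/2)}{k!\,((k+1)!)^2\,\omega_k}\int_0^\infty V^{k+1}e^{-V}dV,$$

as claimed. Here and below, rotation invariance allows one of Miles's points to be held fixed.

*Step 3: two simplices.* Let $j<k$. Write $Y=(y_1,\dots,y_j)$ for the common points, $x$ and $x'$ for the two remaining $(k-j)$-tuples, and $c,c'$ for the centers. Outside a null set, $c$ and $c'$ are linearly independent. They solve the $2k$ equations

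$$q_c(y_i)=q_c(x_l)=0,\qquad q_{c'}(y_i)=q_{c'}(x'_l)=0.$$

The derivative of this system in $(c,c')$ has absolute determinant $|\det(Y,x)\det(Y,x')|$. Its derivative in the points has normal Jacobian $(\|c\|\|c'\|)^{k-j}\|c\wedge c'\|^j$. To see this, note that $\nabla q_c(y)=y-c$ and that the triangle $(y_i,c,c')$ is congruent to $(0,c,c')$.

Let $\nu$ be surface measure on $\partial\mathbb B_c\cap\partial\mathbb B_{c'}$, divided by $\|c\wedge c'\|$. The coarea formula gives

$$dY\,dx\,dx'=|\det(Y,x)\det(Y,x')|\;\nu^j(dY)\,m_c^{k-j}(dx)\,m_{c'}^{k-j}(dx')\,dc\,dc'.$$

Both simplices are Delaunay exactly when $x$ avoids $\mathbb B_{c'}$, $x'$ avoids $\mathbb B_c$, and the rest of $\eta$ avoids both balls. Set $A=\int_{x\notin\mathbb B_{c'}}xx^\top m_c(dx)$, which is positive definite, and define $A'$ symmetrically. By Mecke's formula and (4), $P_j=\iint H_j\,dc\,dc'$, where

$$H_j=\frac{e^{-|\mathbb B_c\cup\mathbb B_{c'}|}\det A\,\det A'}{j!\,((k+1)!)^2}\int\det(Y^\top A^{-1}Y)\det(Y^\top A'^{-1}Y)\,\nu^j(dY). \tag{6}$$

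*Step 4: the matrix $A$.* Write

$$c=\rho(o-tn),\qquad c'=\rho(o+t'n),$$

with $o,n$ orthonormal, $\rho>0$ and $t+t'>0$. The two spheres meet in the sphere of $n^\perp$ with center $\rho o$ and radius $\rho$.

Suppose first that $\rho=1$. Since $q_{c'}(x)-q_c(x)=-(t+t')\langle n,x\rangle$, the part of $\partial\mathbb B_c$ outside $\mathbb B_{c'}$ consists of the points

$$x=o+(s-t)n+\sqrt{1+t^2-s^2}\;u,\qquad -\sqrt{1+t^2}\le s\le t,$$

with $u$ a unit vector in $n^\perp$. Under $m_c/\omega_{k-1}$, the vector $u$ is uniform and $s$ has the measure $(k-1)(1+t^2-s^2)^{(k-3)/2}ds$.

Against this measure, the functions $s$, $s^2$ and $1+t^2-s^2$ integrate to $-1$, $I-t$ and $(k-1)I$, the second by parts. Adding the last two shows that the total mass is $p$. In particular $p>0$. Also $1+tp>0$, because it is the integral of $t-s$.

It follows that $A/\omega_{k-1}$ is $I$ times the identity on $\{o,n\}^\perp$. On the plane with basis $(o,n)$ it is

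$$\begin{pmatrix}I+p&-(1+tp)\\-(1+tp)&I+t+t^2p\end{pmatrix}.$$

By the definition of $p$, the lower right entry is $\alpha=(k+1)I-p$, and the determinant is $\Delta=(k+1)I^2-1-tp$. Both are positive, and

$$h(t,\xi)=\frac{(1-\xi)\Delta+\xi\alpha I}{(k+1)I^2}\in(0,1]. \tag{7}$$

We obtain $\det A=\omega_{k-1}^kI^{k-2}\Delta$ and, for $y\in n^\perp$,

$$y^\top A^{-1}y=\frac{\|y\|^2-(1-\alpha I/\Delta)\langle y,o\rangle^2}{\omega_{k-1}I}.$$

Let $G=\det(Y^\top Y)$, and let $\xi$ be the squared length of the projection of $o$ on the span of $Y$. That projection is the circumcenter of the simplex $(0,y_1,\dots,y_j)$, so $\xi$ is its squared circumradius. The determinant formula for a rank one perturbation gives

$$\det A\,\det(Y^\top A^{-1}Y)=(k+1)(\omega_{k-1}I)^{k-j}\,G\,h(t,\xi).$$

*Step 5: integration.* For $\rho=1$, the measure $\nu$ is uniform with mass $(k-1)\omega_{k-1}/(t+t')$, so (3) evaluates the integral in (6). For general $\rho$, the objects $A$, $Y$ and $\nu$ scale as $\rho^k$, $\rho$ and $\rho^{k-4}$. Put

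$$\ell=\omega_{k-1}\rho^k,\qquad U=\ell I(t),\qquad U'=\ell I(t').$$

Then $U$ and $U'$ are the volumes of the two pieces into which $n^\perp$ cuts $\mathbb B_c\cup\mathbb B_{c'}$, and

$$H_j=\frac{e^{-U-U'}(UU')^k}{(k!)^2}\;\frac{g_j}{j!}\left(\frac{(k-1)\ell}{(t+t')UU'}\right)^{j}\mathbb E\big[h(t,\xi_j)h(t',\xi_j)\big]. \tag{8}$$

Take polar coordinates for $c'-c$, and then for the component of $c$ in $n^\perp$. Integrating out the directions gives

$$dc\,dc'=(k-1)\frac{\omega_k}{\omega_{k-1}}\,\ell\,(t+t')^{k-1}\,d\ell\,dt\,dt'.$$

The integral of (8) in $\ell$ is a gamma integral, and it yields the stated $P_j$. □

**Remark 3.1.** For $k=2$, $p(t)=\pi/2+\arctan t$ and $P_2=35/(12\pi^2)$. A coarse numerical quadrature of $P_0$ and $P_1$ gives $v_2\approx0.43$. This approximation is not used below.

### 3.2 The star in high dimension

Let $\theta$ be the angle between two independent uniform directions. Then $\chi=\cos^2(\theta/2)$ has the law $\mathrm{Beta}(\frac{k-1}2,\frac{k-1}2)$, and Stirling's formula gives

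$$b_k:=\mathbb E\chi^{k/2}=\frac{\Gamma(k-\frac12)\Gamma(k-1)}{\Gamma(\frac{3k}2-1)\Gamma(\frac{k-1}2)}\sim\frac{3\sqrt6}{8}\left(\frac4{3\sqrt3}\right)^k. \tag{9}$$

**Theorem 3.2.** *As $k\to\infty$,*

$$v_k\sim\sqrt{\frac k{24\pi}}\left(\frac4{3\sqrt3}\right)^k .$$

*Proof.* Let $R,R'$ be the radii and $V=k\zeta$, $V'=k\zeta'$ the volumes of $\mathbb B_c,\mathbb B_{c'}$, and let $\theta$ be the angle between $c$ and $c'$. We compare $\sum_jH_j$ with the probability density

$$H_*=e^{-V-V'}(VV')^k/(k!)^2 .$$

Under $H_*$, the variables $V,V',\theta$ are independent, $V$ and $V'$ are $\mathrm{Gamma}(k+1)$, and $\theta$ is as in (9). Since $\rho$ is an altitude of the triangle $(0,c,c')$,

$$\rho=\frac{\sqrt{RR'}\cos(\theta/2)}{\sqrt{1+(R-R')^2/(4RR'\sin^2(\theta/2))}},\qquad t=\frac{R-R'\cos\theta}{R'\sin\theta}, \tag{10}$$

and symmetrically for $t'$.

*Step 1: the last two terms.* A simplex contributes at most $(2R)^k/(k+1)!$ to $S$. By the computation in (5), and since $\omega_k\ge(2/\sqrt k)^k$,

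$$P_k\le\frac{2^k}{\omega_k\,k!}\le(e/\sqrt k)^k.$$

Each simplex of the star shares a facet with $k$ others in the star. The inequality $2xy\le x^2+y^2$ then gives $P_{k-1}\le kP_k$. Both terms are $O(2^{-k})$.

*Step 2: reduction to a compact set.* In (8) we use (7) and the bounds

$$U\le V,\quad U'\le V',\quad U+U'\ge\frac{V+V'}2,\quad \ell\le\sqrt{kVV'},\quad t+t'\ge\sin\theta,\quad g_j\le Ck^2.$$

The bound on $\ell$ follows from (10) and $\omega_{k-1}/\omega_k\le\sqrt k$. The bound on $t+t'=\|c-c'\|/\rho$ follows from $\|c-c'\|\ge R\sin\theta$ and $\rho\le R$.

Put $\psi(\zeta)=(\sqrt\zeta+\zeta)e^{-\zeta/2}$. For $j\le k-2$, the density of $H_j\,dc\,dc'$ in the variables $(\zeta,\zeta',\theta)$ is then at most

$$C^k\,\frac{k^{j/2}}{j!}\,\big(\psi(\zeta)\psi(\zeta')\big)^k\sin^{k-2-j}\theta. \tag{11}$$

The bound for $j=0$ also holds for $H_*$. The function $\psi$ is bounded and integrable, and vanishes at $0$ and $\infty$.

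For $j>k/2$ and $k$ large, $k^{j/2}/j!\le(2e/\sqrt k)^{k/2}$, so these terms contribute $O(2^{-k})$ in total. For $j\le k/2$ and $k\ge8$, we have $\sin^{k-2-j}\theta\le\sin^{k/4}\theta$, and $\sum_jk^{j/2}/j!\le e^{\sqrt k}$. Let

$$\mathcal K=\{1/L\le\zeta,\zeta'\le L,\ \ \sin\theta\ge1/L\}.$$

The supremum of $\psi(\zeta)\psi(\zeta')\sin^{1/4}\theta$ outside $\mathcal K$ tends to zero as $L\to\infty$. We can therefore fix an absolute $L\ge2$ for which (11) gives

$$v_k=\iint_{\mathcal K}\Big(\sum_{j\le k-2}\frac{H_j}{H_*}-1\Big)H_*\,dc\,dc'+O(2^{-k}). \tag{12}$$

*Step 3: expansion on $\mathcal K$.* In this step, $\simeq$ means equality up to a factor $1+O(1/k)$, uniformly on $\mathcal K$. Put $t_0=\tan(\theta/2)$, so that $\chi=1/(1+t_0^2)$, and

$$\varepsilon=\frac{\omega_{k-1}}{\omega_k}\,\frac{\sqrt{\zeta\zeta'}\,\chi^{k/2}}{t_0}.$$

This quantity is exponentially small in $k$, uniformly on $\mathcal K$. Since $R/R'=(\zeta/\zeta')^{1/k}\simeq1$, (10) gives $t\simeq t'\simeq t_0$ and $\ell\simeq kt_0\varepsilon$. The cap cut from $\mathbb B_c$ has volume

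$$V-U=\ell\int_0^1\frac{y^{(k-1)/2}}{2\sqrt{1+t^2-y}}\,dy\simeq\frac{\ell}{kt}\simeq\varepsilon .$$

Consequently $I(t)=U/\ell\simeq\zeta/(t_0\varepsilon)$ and $p(t)\simeq k\chi I(t)$. Hence

$$e^{V-U}-1\simeq\varepsilon,\qquad 1-(U/V)^k\simeq\frac\varepsilon\zeta,\qquad 1-h(t,0)\simeq\frac{(1-\chi)\varepsilon}{\zeta},$$

and likewise for the primed quantities. Substituting in (8),

$$\frac{H_0}{H_*}=1+\varepsilon\Big[2-(2-\chi)\Big(\frac1\zeta+\frac1{\zeta'}\Big)+O(1/k)\Big].$$

Next, $g_1=4k/(k-1)$ and $h(t,\xi)=1-\chi\xi+O(1/k)$. The variable $\xi_1$ has mean $1/2+O(1/k)$ and variance $O(1/k)$. Therefore

$$\frac{H_1}{H_*}\simeq\varepsilon\,\frac{(2-\chi)^2}{2\zeta\zeta'} .$$

By (8), the terms with $j\ge2$ add up to $O(k^2\varepsilon^2)=O(\varepsilon/k)$. The expression in parentheses in (12) is thus $\varepsilon(\Psi+O(1/k))$, where

$$\Psi=\frac12\Big(2-\frac{2-\chi}{\zeta}\Big)\Big(2-\frac{2-\chi}{\zeta'}\Big).$$

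*Step 4: integration.* The measure $\sqrt{\zeta\zeta'}\chi^{k/2}H_*\,dc\,dc'$ has total mass asymptotic to $b_k$. After normalization it makes $V$ and $V'$ $\mathrm{Gamma}(k+\frac32)$ variables, and $\chi$ a $\mathrm{Beta}(k-\frac12,\frac{k-1}2)$ variable. Under it, $(\zeta,\zeta',\chi)$ converges in probability to $(1,1,2/3)$, which corresponds to an interior point of $\mathcal K$.

The function $\Psi/t_0$ is continuous on $\mathcal K$ and equals $2\sqrt2/9$ at that point. Since $4/(3\sqrt3)>1/2$, (12) gives

$$v_k\sim\frac{2\sqrt2}{9}\,\frac{\omega_{k-1}}{\omega_k}\,b_k .$$

The result follows from (9) and $\omega_{k-1}/\omega_k\sim\sqrt{k/(2\pi)}$. □

For matching on $M$ nearest neighbors, the function $\varphi$ is replaced by $\mathbb 1_{\mathcal A}/M$, where $\mathcal A$ is the set of $z$ such that $\mathbb B_z$ contains fewer than $M$ points of $\eta$. The counterpart of $v_k$ is $v_{k,M}^{nn}=\mathbb V(|\mathcal A|)/M^2$. We need a bound that is uniform in $M$.

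**Lemma 3.1.** *For $k\ge2$ and $M\ge1$, $\mathbb E|\mathcal A|=M$ and $v^{nn}_{k,M}\le12\,b_k/M$.*

*Proof.* For a unit vector $u$, let $\mathbb B(u)$ be the largest of the nested balls $\mathbb B_{ru}$, $r>0$, that contains fewer than $M$ points. Its volume $V_u$ is a sum of $M$ independent standard exponential spacings; call the last one $Z_u$. In polar coordinates, $|\mathcal A|$ is the average of $V_u$ over $u$, which gives the mean.

Adding a point $y$ to $\eta$ changes $V_u$ by at most $Z_u\mathbb 1\{y\in\mathbb B(u)\}$. The Poincaré inequality $\mathbb V(F)\le\mathbb E\int(F(\eta\cup\{y\})-F(\eta))^2dy$ (Last & Penrose 2017) thus bounds $\mathbb V(|\mathcal A|)$ by the average over $u,u'$ of

$$\mathbb E\big[Z_uZ_{u'}\,|\mathbb B(u)\cap\mathbb B(u')|\big].$$

Two balls $\mathbb B_{ru}$ and $\mathbb B_{ru'}$ meet inside a ball of radius $r\cos(\theta/2)$, where $\theta$ is the angle between $u$ and $u'$. The intersection above therefore has volume at most $(V_u+V_{u'})\chi^{k/2}$. Hölder's inequality and $\mathbb EZ_u^3=6$ give $\mathbb E[Z_uZ_{u'}(V_u+V_{u'})]\le12M$. □

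### 3.3 The weight received by units near the boundary

To pass from $\eta$ to the sample, we need moments of $K(i)$. Cominetti et al. (2014, Proposition 3.2) state such bounds, but derive them from their Theorem 3.1, which does not hold as stated. If both groups have the same covariate law, exchangeability shows that a treated unit falls outside the hull of $N_0\ge k$ controls with probability at least $(k+1)/(N_0+1)$, which is not exponentially small.

We keep their idea of using the theorem of Wendel (1962), and apply it inside a symmetric set. For $x,z\in\mathbb X$ with midpoint $\bar x$, let

$$D(x,z)=\mathbb X\cap(2\bar x-\mathbb X)\cap\{y:\|y-\bar x\|\le\|x-z\|/2\}.$$

This is a Macbeath region, as used by Bárány & Larman (1988), cut by a ball.

**Lemma 3.2.** *Under Assumption 1, for all $x\in\mathbb X$ and $\varepsilon>0$,*

$$|\{z\in\mathbb X:|D(x,z)|\le\varepsilon\}|\le C\varepsilon\log^k(2+1/\varepsilon).$$

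*Proof.* Suppose that $\mathbb X$ is a polytope. Consider the linear forms given by its facet normals and by the coordinates. Cover $\mathbb R^k$ by finitely many full-dimensional simplicial cones, on each of which none of these forms changes sign.

Let $z-x=\sum_is_iu_i$, where $s_i\ge0$ and $u_1,\dots,u_k$ generate one of the cones. On the parallelepiped $x+\sum_i[0,s_i]u_i$, each form stays between its values at $x$ and $z$. The parallelepiped thus lies in $\mathbb X$ and in the coordinate box with opposite corners $x,z$. It is also symmetric about $\bar x$, so it lies in $D(x,z)$, and $|D(x,z)|\ge a\prod_is_i$. The claim follows because $\{s\in[0,C]^k:\prod_i s_i\le\varepsilon/a\}$ has volume at most $C\varepsilon\log^{k-1}(2+1/\varepsilon)$.

In the smooth case, Blaschke's rolling theorems provide radii $r_0$ and $R_0$ such that every boundary point has a tangent ball of radius $r_0$ inside $\mathbb X$, and one of radius $R_0$ containing $\mathbb X$. Let $\delta(\cdot)$ be the distance to the boundary, $\bar\delta=\delta(\bar x)$ and $r=\|x-z\|/2$. Concavity of $\delta$ gives $\bar\delta\ge\delta(z)/2$.

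Take the two tangent balls at a boundary point nearest to $\bar x$. The outer one contains $x$ and $z$, so $(R_0-\bar\delta)^2+r^2\le R_0^2$, and hence $r^2\le2R_0\bar\delta$. If $\bar\delta\le r_0/2$, the inner one contains a cylinder centered at $\bar x$ with height $\bar\delta$ and radius $\sqrt{r_0\bar\delta/2}\ge ar$. Otherwise $\mathbb X$ contains the ball of radius $r_0/2$ about $\bar x$. In both cases,

$$|D(x,z)|\ge a\,r^{k-1}\min\{r,\delta(z)\}.$$

The points $z$ with $r\le C\varepsilon^{1/k}$ have volume $O(\varepsilon)$. Split the others into $O(\log(2+1/\varepsilon))$ shells $s/2<\|z-x\|\le s$. In such a shell, $|D(x,z)|\le\varepsilon$ forces $\delta(z)\le C\varepsilon s^{1-k}$. The intersection of $\mathbb X$ with the ball of radius $s$ about $x$ is convex and has surface area at most $Cs^{k-1}$. Each shell therefore contributes $O(\varepsilon)$. □

**Proposition 3.1.** *Under Assumptions 1–3, $\mathbb E[K(1)^q\,\mathbb 1_{\mathcal E_N}]=O(1)$ for every integer $q\ge1$. Moreover,*

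$$\frac1N\sum_i\sum_j\lambda^i_j\|X_i-X_j\|=O_p\big(N^{-1/k}\log^{k+2}N\big). \tag{13}$$

*Proof.* Condition on treatments for which $\mathcal E_N$ holds, and on $X_1=x$. Suppose that a unit of the opposite group, located at $z$, gives positive weight to unit 1. We claim that all its donors in the interior of $D=D(x,z)$ lie in a half-space whose boundary contains $\bar x$.

If $z$ is outside the hull, translate the supporting hyperplane of §2.2 to $\bar x$. Otherwise $x$ and $z$ lie in the closure of a ball without donors, with center $c$ and radius $R$. Then $\|c-\bar x\|^2+\|x-z\|^2/4\le R^2$. That ball thus contains every interior point $y$ of $D$ with $\langle y-\bar x,c-\bar x\rangle\ge0$, which proves the claim.

By Wendel's theorem, $j$ independent uniform points of $D$ lie in such a half-space with probability

$$2^{1-j}\sum_{l<k}\binom{j-1}{l}\le C(3/4)^j.$$

The law of each other donor is a mixture that gives weight $a|D|$ to the uniform law on $D$. Averaging over the binomial number of such draws yields

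$$\mathbb P(z\text{ gives positive weight to unit }1)\le Ce^{-aN|D(x,z)|}. \tag{14}$$

Now $K(1)$ is at most the number of units that give it positive weight. Apply Hölder's inequality and (14) to the factorial moments of that number. With constants depending on $q$, the conditional $q$th moment of $K(1)$ is at most $C(1+F(x))^q$, where

$$F(x)=N\int_{\mathbb X}e^{-aN|D(x,z)|}\,dz .$$

Lemma 3.2 gives $F(x)\le C\log^kN$ for every $x$. Also, $D(x,z)$ contains the ball about $\bar x$ of radius $\min\{\|x-z\|,\delta(x)\}/2$, so $F(x)\le C$ whenever $\delta(x)\ge N^{-1/k}\log^2N$. The remaining points $x$ have volume $O(N^{-1/k}\log^2N)$. Integration in $x$ proves the moment bound.

By (14), the expectation on $\mathcal E_N$ of the left side of (13) is at most $CN\iint\|x-z\|e^{-aN|D(x,z)|}dz\,dx$. The same two regions contribute $O(N^{-1/k})$ and $O(N^{-1/k}\log^{k+2}N)$. □

## 4 Asymptotic variance of the BLOP matching estimator

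### 4.1 The limit variance and normality

With all functions evaluated at $X$, define

$$V^{\mathrm{eff}}=\mathbb V(\mu_1-\mu_0)+\mathbb E\Big[\frac{\sigma_1^2}{e}+\frac{\sigma_0^2}{1-e}\Big],$$

$$J_1=\mathbb E\big[(1-e)\sigma_1^2+e\sigma_0^2\big],\qquad J_2=\mathbb E\Big[\frac{(1-e)^2}e\sigma_1^2+\frac{e^2}{1-e}\sigma_0^2\Big].$$

Let $r=e/(1-e)$ if $W=0$, and $r=(1-e)/e$ if $W=1$. Take $\eta$ independent of $(W,X)$. Given these, let $\Pi$ be a Poisson process of intensity $r$, and put $K_\infty=\sum_{z\in\Pi}\varphi(z)$. The next proof follows the local approximation method of Penrose & Yukich (2003).

**Proposition 4.1.** *Under Assumptions 1–3, if $g$ is measurable and $|g(w,x,s)|\le C(1+s^2)$, then*

$$\frac1N\sum_ig(W_i,X_i,K(i))\xrightarrow{\mathbb P}\mathbb E\,g(W,X,K_\infty).$$

*Proof.* Cover $\mathbb R^k$ by finitely many cones with nonempty interior and angular diameter at most $\pi/3$. Suppose that each cone, translated to $X_i$, contains another member of the group of $i$ within distance $s$. By the cosine rule, any open ball of radius greater than $s$ with $X_i$ on its boundary contains one of these points. Hence $X_i$ is interior to the hull of its group, and $K(i)$ is determined by the units within distance $2s$. For a fixed interior $X_i$ and $s=LN^{-1/k}$, the probability that this condition fails has upper limit at most $Ce^{-aL^k}$. The same bound holds in the Poisson model.

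Condition on $(W_1,X_1)$ and $(W_2,X_2)$. Almost surely, $X_1$ and $X_2$ are distinct interior Lebesgue points of $fe$ and $f(1-e)$. Magnify by $N^{1/k}$ the balls of radius $2LN^{-1/k}$ around them. The other treated and control units in these balls converge in total variation to independent homogeneous Poisson processes, with intensities $fe$ and $f(1-e)$ evaluated at the centers.

The weights are invariant under translations and dilations. Letting $N\to\infty$ and then $L\to\infty$, we find that $(K(1),K(2))$ converges conditionally, in total variation, to an independent pair with the corresponding conditional laws of $K_\infty$.

For bounded $g$, exchangeability and dominated convergence show that the mean of the average converges to the stated limit, and that its variance tends to zero. For general $g$, truncate at $K(i)\le T$. By Proposition 3.1 with $q=3$, the discarded part has mean absolute value $O(1/T)$ on $\mathcal E_N$. Fatou's lemma gives the same bound for the limit. □

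**Theorem 4.1.** *Under Assumptions 1–3, for every $k\ge1$,*

$$\sqrt N\,(\widehat\tau^b-\tau-B^b)\xrightarrow{\mathbb D}\mathcal N(0,V^b),\qquad V^b=V^{\mathrm{eff}}+\frac2{k+2}J_1+v_kJ_2 .$$

*In particular,*

$$V^{\mathrm{eff}}\le V^b\le\Big(1+\frac1{2(k+2)}+v_k\Big)V^{\mathrm{eff}}.$$

*Proof.* Given $(W,X,\eta)$, the variable $K_\infty$ has mean $rS$ and variance $r\int\varphi^2$. By (2) and $\mathbb ES=1$,

$$\mathbb E\big[(1+K_\infty)^2\mid W,X\big]=(1+r)^2+\frac{2r}{k+2}+v_kr^2 .$$

Proposition 4.1 then gives

$$\frac1N\sum_i(1+K(i))^2\sigma^2_{W_i}(X_i)\xrightarrow{\mathbb P}V^b-\mathbb V(\mu_1-\mu_0). \tag{15}$$

Given all treatments and covariates, the $\epsilon_i$ are independent and centered, with bounded fourth moments. Proposition 3.1 gives $N^{-2}\sum_i(1+K(i))^4\to0$ in probability. By Lyapunov's theorem, the conditional characteristic function of $\sqrt N$ times the last term of (1) converges in probability to that of a centered normal law with the variance in (15).

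The first term on the right of (1) depends only on the covariates and satisfies the ordinary central limit theorem. Conditioning in the characteristic function of the sum proves the normal limit. The final inequalities follow from $4J_1\le V^{\mathrm{eff}}$ and $J_2\le V^{\mathrm{eff}}$. □

The bias can be removed by the regression adjustment of Abadie & Imbens (2011). Let $\widehat B^b$ be $B^b$ with $\mu_w$ replaced by an estimator $\widehat\mu_w$.

**Corollary 4.1.** *Suppose that Assumptions 1–3 hold, and that the Lipschitz constants of $\widehat\mu_w-\mu_w$, $w=0,1$, are $O_p(N^{-\beta})$ for some $\beta>1/2-1/k$. Then $\sqrt N(\widehat\tau^b-\widehat B^b-\tau)\xrightarrow{\mathbb D}\mathcal N(0,V^b)$.*

*Proof.* By (13), $\widehat B^b-B^b=O_p(N^{-\beta-1/k}\log^{k+2}N)=o_p(N^{-1/2})$. □

### 4.2 Comparison with nearest neighbor matching

For fixed $M$, the NN estimator, net of its own conditional bias, has asymptotic variance

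$$V^{nn}_M=V^{\mathrm{eff}}+\frac1MJ_1+v^{nn}_{k,M}J_2 . \tag{16}$$

This is the formula of Chen & Han (2024) in our notation. Under Assumptions 1–3 it follows from the proofs of §4.1, with $\varphi=\mathbb 1_{\mathcal A}/M$ and $M$ points in each cone. Proposition 3.1 is then replaced by Lemma 3 of Abadie & Imbens (2006), which bounds every moment of the number of times a unit is used, uniformly in $N$.

**Corollary 4.2.** *For each $\kappa>0$ there is $k_0(\kappa)$ with the following property. If $k\ge k_0(\kappa)$, Assumptions 1–3 hold and $\mathbb E[\sigma_0^2+\sigma_1^2]>0$, then for every integer $M\ge1$,*

$$V^b<V^{nn}_M\ \text{ if } M\le\frac{k+1}2,\qquad V^b>V^{nn}_M\ \text{ if } M\ge\frac{k+2}2 .$$

*Proof.* We have $0<\kappa J_1\le J_2\le J_1/\kappa$. By Theorem 4.1 and (16),

$$V^b-V^{nn}_M=\Big(\frac2{k+2}-\frac1M\Big)J_1+\big(v_k-v^{nn}_{k,M}\big)J_2 .$$

If $M\le(k+1)/2$, this difference is at most

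$$J_1\Big(\frac{v_k}\kappa-\frac2{(k+1)(k+2)}\Big),$$

which is negative for large $k$ by Theorem 3.2.

If $M\ge(k+2)/2$, the first term is nonnegative. By Lemma 3.1, the second is at least $(v_k-12b_k)J_2$. This is positive for large $k$, because Theorem 3.2 and (9) give $v_k/b_k\to\infty$. □

**Remark 4.1.** The restriction to polytopes and positively curved bodies is used only through Lemma 3.2. We do not know whether Theorem 4.1 holds for every compact convex support.
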